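# A Classification of the Growth of Most Specific Generalizations over Finite Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every finite set of ground background facts, whether the reduced most specific generalization (MSG) of a set of examples stays polynomially small. It does exactly when the background is preserved by an operation $s$ with $s(x,x,z)=z$ and $s(x,y,x)=s(x,y,y)$. The worst-case number of terms for examples of arity $k$ is then $\Theta(k^d)$ for an integer $d$, however many examples there are, and every variable can be instantiated by a function of $d$ head arguments. Otherwise $n$ examples of arity $O(n)$ force $2^{\Omega(n)}$ variables, and the background can simulate one of two examples given by Kietz in 1993. This dichotomy extends to typed examples. Without types, the criterion can be tested in polynomial time, and the exponential case splits into a singly and a doubly exponential one.

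**Keywords:** Inductive Logic Programming, Most Specific Generalization, Determinacy, Polymorphism.

## 1 Introduction

Bottom-up learners generalize their positive examples as little as possible. Plotkin [23] showed how to do this for clauses, but his construction multiplies the length of the hypothesis with each example. Its usefulness depends on how much can be removed again by reduction.

Kietz [19], comparing the frameworks of Helft [14] and Haussler [13], gave two families of examples whose MSG is still exponential after reduction. He contrasted them with the polynomial results for constrained atoms [22] and $ij$-determinate clauses [21], and argued that $ij$-determinacy marks a limit of polynomial generalization. Two families cannot locate that limit, however. There might be other causes of explosion, other reasons for polynomial growth, or growth rates in between. We settle these questions for every fixed finite background, with no determinacy or depth restriction on the hypotheses.

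Later work has added results on both sides. Horváth and Turán [16] obtained learning algorithms from the product structure of special backgrounds. Willard [24] and ten Cate et al. [7, 8] proved hardness results and exponential lower bounds for fitting conjunctive queries, using structures built for the purpose. The theory of few subpowers [4, 17] classifies backgrounds by the number of examples needed to generate a concept. Bulín and Kompatscher [6] study the shortest clause defining a given concept, which need not be most specific. To our knowledge, no necessary and sufficient condition for polynomial MSGs was known. It turns out to be strictly stronger than having few subpowers.

## 2 A Framework for the Growth of MSGs

Table 1 states the problem. It is the function-free setting of GOLEM [21] without the restriction to determinate clauses.

> **Fixed:**
> - a finite set $B$ of ground atoms over a set $D$ of $b\ge2$ constants;
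> - a nonempty family of nonempty *types*, each of which is $D$ or the extension of a unary predicate of $B$. If $D$ is the only type, the problem is *untyped*.
>
> **Given:** a *sample* $E=(e_1,\dots,e_n)$ of arity $k$, that is, tuples from one product $T_1\times\dots\times T_k$ of types.
>
> **Hypotheses:** function-free clauses $+(t_1,\dots,t_k)\leftarrow L_1,\dots,L_m$ with body predicates from $B$ and constants from $D$. The predicate $+$ does not occur in $B$.
>
> **Order:** $C_1\le_B C_2$ if a substitution maps the head of $C_2$ to that of $C_1$, and the body of $C_2$ into $\mathrm{body}(C_1)\cup B$. A clause $C$ *covers* $e$ if $+(e)\le_B C$.
>
> **Find:** an MSG, that is, a clause which covers $E$ and is $\le_B$ every clause covering $E$.

Table 1: Generalization relative to ground background knowledge.

Let $\mathrm{size}(E)$ be $b$ plus the least number of variables in an MSG of $E$. The reduced MSG attains this minimum, and its length is polynomially related to $\mathrm{size}(E)+k$. Let $g(k)$ be the largest size of a sample of arity $k$. The arity plays the part of the number of descriptors in [19].

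A *polymorphism* is an operation $f:D^t\to D$ which, applied coordinatewise, maps any $t$ tuples in the extension of a predicate of $B$ to a tuple in that extension. Since clauses may contain constants, we always require $f(x,\dots,x)=x$. A *merging operation* is a ternary polymorphism $s$ with

$$s(x,x,z)=z\quad\text{whenever $x,z$ lie in a common type,}\tag{M1}$$
$$s(x,y,x)=s(x,y,y)\quad\text{for all }x,y\in D.\tag{M2}$$

Without types, these identities are known from algebraic logic, where the ternary deductive terms of Blok and Pigozzi [5] satisfy them.

**Theorem 1:**

(a) If there is a merging operation, then $g(k)=\Theta(k^d)$ for an integer $d\le b-1$. Moreover, the reduced MSG of any sample covers the examples by substitutions $\theta_1,\dots,\theta_n$ such that, for each variable $X$, the value $X\theta_i$ is a function of at most $d$ arguments of $e_i$. The function and the argument positions do not depend on $i$.

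(b) If there is none, then for every $n$ some sample of $n$ examples has arity at most $b^2n$ and size at least $2^{n/b^2}$.

This gives a converse to the result of Muggleton and Feng. Whenever MSGs grow subexponentially, each of their variables can be made determinate, at depth 1 and with degree $d$, by one of the finitely many functions $D^d\to D$.

Let $\mathbf A$ be the algebra on $D$ whose operations are the polymorphisms. It has *few subpowers* if the subalgebras of $\mathbf A^k$ have generating sets of size polynomial in $k$. This is one of the equivalent definitions in [4].

**Theorem 2:** In the untyped case exactly one of the following holds.

1. There is a merging operation, and $g(k)=\Theta(k^d)$.
2. There is none, $\mathbf A$ has few subpowers, and $2^{\Omega(k)}\le g(k)\le 2^{k^{O(1)}}$.
3. $\mathbf A$ does not have few subpowers, and $g(k)=2^{2^{\Theta(k)}}$.

Here are some untyped examples.

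- **Taxonomies.** Let $B$ consist of nested equivalence relations, such as *same city*, *same region*, *same country*, and of arbitrary unary predicates. Put equality at the bottom of the chain and the full relation at its top. Let $\delta(x,y)$ be the first level relating $x$ and $y$. Setting $s(x,y,z)=z$ if $\delta(x,y)<\delta(x,z)$, and $s(x,y,z)=x$ otherwise, gives a merging operation. So growth is polynomial although the predicates are not determinate.
- **The order on $\{0,1\}$.** A monotone $s$ with (M1) has $s(0,1,0)\le s(1,1,0)=0$ and $s(0,1,1)\ge s(0,0,1)=1$, so (M2) fails. The majority polymorphism gives few subpowers. This is case 2.
- **Helft's inequality.** For $b=2$, the relation $\ne$ is in case 1: let $s(x,y,z)$ be $z$ if $x=y$, and $x$ otherwise. For $b\ge3$ its only polymorphisms are well known to be the projections, and we are in case 3.

Sections 2.1–2.3 prove Theorem 1 from first principles. Section 2.4 identifies the causes of exponential growth, and Section 2.5 proves Theorem 2. We then turn to algorithms and to the assumption on types.

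### 2.1 The MSG as a product

We recall Plotkin's construction. The terms of the clause $\Pi(E)$ are the tuples in $D^n$. The tuple $(c,\dots,c)$ stands for the constant $c$, and every other tuple is a variable. The $l$-th head argument is the *column* $(e_1(l),\dots,e_n(l))$. The body contains $p(a_1,\dots,a_r)$ whenever $p(a_1(i),\dots,a_r(i))\in B$ for all $i$. In particular, it contains $B$.

The $i$-th projection shows that $\Pi(E)$ covers $e_i$. If $C$ covers the examples by $\theta_1,\dots,\theta_n$, then $X\mapsto(X\theta_1,\dots,X\theta_n)$ shows $\Pi(E)\le_B C$. So $\Pi(E)$ is an MSG.

An *endomorphism* is a map $h:D^n\to D^n$ that fixes constants and columns and sends body literals to body literals. Equivalently, its components $h_1,\dots,h_n$ are polymorphisms with

$$h_i(e_1,\dots,e_n)=e_i.\tag{1}$$

**Lemma 3:** $\mathrm{size}(E)$ is the minimum of $|h(D^n)|$ over all endomorphisms $h$.

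**Proof:** The clause $\Pi(E)h$ is an MSG with at most $|h(D^n)|-b$ variables. Conversely, let $C$ be an MSG with $v$ variables. Compose substitutions from $\Pi(E)$ into $C\cup B$ and from $C$ into $\Pi(E)$. Send the variables of $D^n$ that do not occur in $\Pi(E)$ to a constant. This gives an endomorphism with at most $v+b$ values. q.e.d.

Repeating a column does not change the endomorphisms, so $g$ is nondecreasing.

The tuples covered by a clause form a subalgebra of a power of $\mathbf A$. Conversely, a nonempty subalgebra $S$ of a power is exactly the set covered by $\Pi(S)$ (Geiger [11]). We call these relations *definable*. Each type is definable.

### 2.2 The polynomial case

A *congruence* of an algebra is an equivalence relation preserved by its operations. The join $\kappa\vee\alpha$ of two congruences is the transitive closure of their union. Throughout this section $s$ is a merging operation.

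**Lemma 4:** Let $P$ be a subalgebra of a finite power of $\mathbf A$. Let $\kappa$ be a congruence of $P$ with $s(u,u,v)\mathrel\kappa v$ for all $u,v\in P$. Then there is a map $\Phi:P\to P$ such that

- $\Phi(u)\mathrel\kappa u$ for all $u$;
- for every congruence $\alpha$, if $(u,v)\in\kappa\vee\alpha$ then $\Phi(u)\mathrel\alpha\Phi(v)$.

**Proof:** Consider the maps $u\mapsto s(p,p',u)$ with $p\mathrel\kappa p'$. Each preserves every congruence and keeps every element in its $\kappa$-class. Let $\Phi$ be a composition of such maps with smallest image.

Suppose that the image contains distinct $\kappa$-related elements $p,p'$. By (M2), the map $u\mapsto s(p,p',u)$ identifies them, and applying it after $\Phi$ gives a smaller image. Hence $\Phi$ is constant on each $\kappa$-class. It therefore turns any chain of $\kappa$-steps and $\alpha$-steps into a chain of $\alpha$-steps. q.e.d.

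We now define the exponent. Call an algebra $Q$ *visible* if it is a homomorphic image both of a subalgebra of $\mathbf A$ and of a subalgebra of a finite product of types. A family of congruences of $Q$ is *irredundant* if its intersection is equality and no proper subfamily has this property. The empty intersection is $Q^2$.

Let $d$ be the largest size of an irredundant family on a visible algebra. Intersecting the members one at a time refines a partition of $Q$ strictly at each step. Since $|Q|\le b$, we have $d\le b-1$.

A term $a\in D^n$ is *$d$-determined* if there is a set $I$ of at most $d$ head positions such that $a(i)=a(j)$ whenever $e_i$ and $e_j$ agree on $I$. There are at most $b^{b^d}k^d$ such terms.

**Lemma 5:** Every sample has an endomorphism all of whose values are $d$-determined.

**Proof:** Let $P\le\mathbf A^{D^n}$ be the algebra of all $n$-ary polymorphisms. It contains the projections $\mathrm{pr}_1,\dots,\mathrm{pr}_n$. Let $S$ be the image, and $\kappa$ the kernel, of the homomorphism $f\mapsto f(e_1,\dots,e_n)$.

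Types are subalgebras, so $S\subseteq T_1\times\dots\times T_k$. By (M1), $S$ satisfies $s(u,u,v)=v$. Thus Lemma 4 applies to $P$ and $\kappa$. Put $h_i=\Phi(\mathrm{pr}_i)$. Since $h_i\mathrel\kappa\mathrm{pr}_i$, equation (1) holds and $h$ is an endomorphism.

Fix $a\in D^n$, and let $\alpha$ be the kernel of the homomorphism $f\mapsto f(a)$ from $P$ to $\mathbf A$. Then $P/(\kappa\vee\alpha)$ is visible. Write it as $S/\beta$, where $\beta$ is the congruence of $S$ corresponding to $\kappa\vee\alpha$. Lemma 4 gives

$$e_i\mathrel\beta e_j\ \Longrightarrow\ h_i(a)=h_j(a).\tag{2}$$

Let $\eta_l$ be the kernel of the $l$-th coordinate projection of $S$. Apply Lemma 4 again, now to $S$ and $\beta$, and call the resulting map $\Psi$. If $(r,r')\in\beta\vee\eta_l$ for every $l$, then $\Psi(r)$ and $\Psi(r')$ agree in every coordinate, so $r\mathrel\beta r'$. Hence

$$\beta=\bigcap_{l=1}^k(\beta\vee\eta_l).$$

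Choose a minimal set $I$ of positions for which the intersection is still $\beta$. It yields an irredundant family on $S/\beta$, so $|I|\le d$. Examples that agree on $I$ are $\beta$-related. By (2), $h(a)$ is $d$-determined. q.e.d.

**Lemma 6:** $g(k)=\Omega(k^d)$.

**Proof:** Assume $d\ge1$, and let $\delta_1,\dots,\delta_d$ be irredundant on a visible algebra $Q$. Take surjective homomorphisms $\chi:A'\to Q$ and $\psi:S_0\to Q$, where $A'\le\mathbf A$ and $S_0$ is a subalgebra of a product of $k_0$ types. For each $l$ choose $q_l\ne q'_l$ in $Q$ that are related by all $\delta_j$ with $j\ne l$.

Write $[m]=\{1,\dots,m\}$. For each $(l,i)\in[d]\times[m]$ our sample has one example and one block of $k_0$ head positions. In example $(l,i)$, block $(l,i)$ holds a $\psi$-preimage of $q'_l$, and all other blocks hold a $\psi$-preimage of $q_l$.

For $\iota=(i_1,\dots,i_d)\in[m]^d$ define a term $a_\iota$. Its value in example $(l,i)$ is a $\chi$-preimage of $q'_l$ if $i=i_l$, and of $q_l$ otherwise. In every example, the blocks $(1,i_1),\dots,(d,i_d)$ and the value of $a_\iota$ satisfy the relation

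$$\{(z_1,\dots,z_d,c)\in S_0^d\times A' : \psi(z_j)\mathrel{\delta_j}\chi(c)\text{ for all }j\}.$$

This relation is a subalgebra. By (1), the same blocks and the value of $h(a_\iota)$ also satisfy it, for any endomorphism $h$. In this relation $z_1,\dots,z_d$ determine $\chi(c)$. So $\chi\circ h(a_\iota)=\chi\circ a_\iota$, and these $m^d$ tuples are distinct.

The sample has arity $dk_0m$ and size at least $m^d$. The claim follows because $g$ is nondecreasing. q.e.d.

**Proof of Theorem 1(a):** Lemmas 3, 5 and 6 give $g(k)=\Theta(k^d)$. Let $h$ be as in Lemma 5, and let $h'$ be an endomorphism with smallest image. Then $h\circ h'$ also has smallest image. It maps $\Pi(E)$ onto a copy of the reduced MSG, together with $B$, in which every term is $d$-determined. Take the projections as $\theta_1,\dots,\theta_n$. q.e.d.

The bound $d\le b-1$ is attained. Let $D=\{0,\dots,b-1\}$, without types, and let $B$ consist of the graphs of the $0/1$-valued indicator functions of $1,\dots,b-1$. Their kernels form an irredundant family on $\mathbf A$. A merging operation returns $0$ if $z$ equals exactly one of $x,y$, and $z$ otherwise.

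### 2.3 The exponential case

We prove a family of lower bounds, one for each $q\ge1$. Theorem 1 needs only $q=1$.

Fix tuples $w_0,w_1$ of length at most $b^2$ such that the pairs $(w_0(l),w_1(l))$ list all ordered pairs of constants lying in a common type. Give each position such a type. For $I\subseteq[m]$, let $e_I$ consist of $m$ blocks, where block $i$ is $w_1$ if $i\in I$ and $w_0$ otherwise. Put

$$E_{m,q}=(e_I : I\subseteq[m],\ |I|=q).$$

We abbreviate $f(e_{I_1},\dots,e_{I_t})=e_I$ to $f(I_1,\dots,I_t)=I$. This is a separate condition on each block. It holds automatically on a block that belongs to none of the sets.

Let $F\le\mathbf A^{D^2}$ be the algebra of binary polymorphisms. It is generated by the two projections $x,y$. Let $G_q$ be the set of all maps $F\to F$ of the form

$$u\mapsto f(u,c_1,\dots,c_t),$$

where $c_1,\dots,c_t\in F$ and $f$ is a polymorphism with $f([q],I_1,\dots,I_t)=[q]$ for some proper subsets $I_j$ of $[q]$. This set contains the identity and is closed under composition. We say that $G_q$ *merges* if one of its members identifies $x$ and $y$.

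As in tame congruence theory [15], choose $\varepsilon\in G_q$ with smallest image, and call this image $U$. Replacing $\varepsilon$ by a power, we may assume that it fixes $U$ pointwise. By minimality,

$$\text{every member of $G_q$ that maps $U$ into $U$ permutes $U$.}\tag{3}$$

**Lemma 7:** If $G_q$ does not merge, then $\mathrm{size}(E_{m,q})\ge2^{\binom mq/b^2}$ for all $m\ge q$.

**Proof:** We have $|U|\ge2$. Let $\mathcal I$ be the family of $q$-element subsets of $[m]$. Call a map $\Phi:F^{\mathcal I}\to F^{\mathcal I}$ *admissible* if it sends $U^{\mathcal I}$ into itself and each component has the form

$$\Phi(u)_I=f_I\big((u_J)_{J\in\mathcal I},c_1,\dots,c_t\big),\qquad f_I\big((J)_{J\in\mathcal I},K_1,\dots,K_t\big)=I.$$

Here $f_I$ is a polymorphism, $c_j\in F$, and the $K_j$ are subsets of $[m]$ with fewer than $q$ elements. All of these may depend on $I$. Admissible maps are closed under composition, and under replacing a component $\Phi(u)_I$ by $u_I$.

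*Each component permutes its own coordinate.* Fix $u_J\in U$ for all $J\ne I$, and look only at the $q$ blocks in $I$. The sets $J\cap I$ for $J\ne I$, and the sets $K_j\cap I$, are proper subsets of $I$. Thus $u_I\mapsto\Phi(u)_I$ belongs to $G_q$. By (3) it permutes $U$.

*Every admissible map permutes $U^{\mathcal I}$.* We eliminate the components one at a time. Call component $I$ trivial if $\Phi(u)_I=u_I$ throughout $U^{\mathcal I}$, and use induction on the number of nontrivial components. If there are none, $\Phi$ is the identity on $U^{\mathcal I}$.

Otherwise pick a nontrivial component $I$. Let $\Psi$ agree with $\Phi$ in component $I$ and leave all other coordinates unchanged. By the preceding step, $\Psi$ permutes the finite set $U^{\mathcal I}$. Some power $\Psi'$ of $\Psi$ is therefore its inverse on that set. The map $\Phi\circ\Psi'$ is admissible. Its component $I$ is trivial, and so are all components that were trivial in $\Phi$. By induction it permutes $U^{\mathcal I}$, and hence so does $\Phi$.

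*Every endomorphism has a large image.* Let $h$ be an endomorphism for $E_{m,q}$. Its components are polymorphisms, so it acts on $F^{\mathcal I}$. Follow it by $\varepsilon$ in every component. The resulting map is admissible. Indeed, $h_I((J)_{J\in\mathcal I})=I$ by (1), and the sets attached to the parameters of $\varepsilon$ can be transported from $[q]$ to proper subsets of $I$. So $h$ is injective on $U^{\mathcal I}$.

An element of $F^{\mathcal I}$ is a list of $b^2$ elements of $D^{\mathcal I}$, and $h$ acts on each of them separately. Therefore

$$2^{|\mathcal I|}\le|h(F^{\mathcal I})|\le|h(D^{\mathcal I})|^{b^2}.$$

Lemma 3 completes the proof. q.e.d.

**Proof of Theorem 1(b):** Suppose that a map $u\mapsto f(u,c_1,\dots,c_t)$ in $G_1$ identifies $x$ and $y$. Define

$$s(x,y,z)=f\big(z,c_1(x,y),\dots,c_t(x,y)\big).$$

This operation satisfies (M2). It satisfies (M1) because $f(w_1,w_0,\dots,w_0)=w_1$. So if there is no merging operation, $G_1$ does not merge, and Lemma 7 applies to $E_{n,1}$. q.e.d.

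### 2.4 A comparison with the two examples of Kietz

In both families of [19] each example has two objects, and some descriptors behave exceptionally in example $i$ only.

- In the family of [19, Section 2.4], two unary descriptors normally hold of both objects. In example $i$, each holds of just one object, and these objects differ.
- In the family of [19, Theorem 7], a binary descriptor normally links each object to itself. In example $i$, it links the two objects.

We let head arguments select the behaviour. Let $w$ (normal) and $w'$ (exceptional) belong to the same product of types, and let $c,c'\in D^t$ for some $t$. For a relation $R$, write $R(w)=\{z:(w,z)\in R\}$.

A *splitting pattern* consists of such tuples and definable relations $R,R'$ with

$$c,c'\in R(w)\cap R'(w),\qquad c\in R(w'),\qquad c'\in R'(w'),\qquad R(w')\cap R'(w')=\emptyset.$$

A *crossing pattern* consists of such tuples and a definable relation $W$ with

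$$(c,c),(c',c')\in W(w),\qquad(c,c')\in W(w'),$$

where $c$ and $c'$ lie in different components of $W(w)$, viewed as an undirected graph on $D^t$.

These are the only causes of superpolynomial growth.

**Theorem 8:** There is a merging operation if and only if there is neither a splitting pattern nor a crossing pattern.

**Proof:** *Only if.* Let $s$ be a merging operation. In a splitting pattern, (M1) would give $s(c,c',c)\in R(w')$ and $s(c,c',c')\in R'(w')$. These tuples are equal by (M2), a contradiction.

Given a crossing pattern, take $n$ examples with $n$ blocks each. Example $i$ has $w'$ in block $i$ and $w$ elsewhere. For $I\subseteq[n]$, let $a_I\in(D^t)^n$ have the value $c'$ on $I$ and $c$ off $I$. We view it as a $t$-tuple of terms.

For $j\notin I$, block $j$ together with $a_I$ and $a_{I\cup\{j\}}$ satisfies $W$ in every example. An endomorphism $h$ preserves this. So in each example $i\ne j$, the values of $h(a_I)$ and $h(a_{I\cup\{j\}})$ are adjacent in $W(w)$. Also, $h$ fixes $a_\emptyset$ and $a_{[n]}$, which consist of constants.

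Thus $h(a_I)(i)$ lies in the component of $c'$ if $i\in I$, and in that of $c$ otherwise. All $h(a_I)$ are distinct, and the sample has size at least $2^{n/t}$. This contradicts Theorem 1(a).

*If.* Use $w_0,w_1,F,\varepsilon,U$ from Section 2.3, with $q=1$. Let $R$ be the subalgebra generated by $(w_0,x),(w_0,y),(w_1,x)$. Let $R'$ be generated by $(w_0,x),(w_0,y),(w_1,y)$. They do not form a splitting pattern, so there are ternary polymorphisms $f,f'$ with

$$f(w_0,w_0,w_1)=f'(w_0,w_0,w_1)=w_1,\qquad f(x,y,x)=f'(x,y,y).\tag{4}$$

The last equation is an identity of $\mathbf A$, so it holds for any two elements of $F$.

Let $W$ be generated by $(w_0,x,x),(w_0,y,y),(w_1,x,y)$. Then $W(w_0)$ is a reflexive subalgebra of $F^2$, so its components are the classes of a congruence. They are subalgebras because all operations are idempotent. As there is no crossing pattern, one component contains both generators $x,y$. Hence $W(w_0)$ is connected.

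Put $N=W(w_1)$. It consists of the pairs $(s(x,y,x),s(x,y,y))$ for polymorphisms $s$ satisfying (M1). It suffices to find a pair with equal entries in $N$.

The set $N$ is closed under applying a member of $G_1$ to both entries. So it contains $(u_0,u_1)=(\varepsilon(x),\varepsilon(y))$. Put $M=\{u\in U:(u_0,u)\in N\}$. For $c\in F$ define

$$\tau_c(u)=\varepsilon\big(f(u_0,c,u)\big),\qquad \tau'_c(u)=\varepsilon\big(f'(c,u_1,u)\big).$$

These maps belong to $G_1$ and permute $U$ by (3). Their inverses on $U$ are powers of them.

Let $(c,c')\in W(w_0)$ and $u\in M$. Then $(w_1,\tau_c^{-1}u_0,\tau_c^{-1}u)\in W$. Apply $f$ to $(w_0,u_0,u_0)$, $(w_0,c,c')$ and this triple, and then apply $\varepsilon$ to the last two entries. We obtain $(u_0,\tau_{c'}\tau_c^{-1}u)\in N$. So $\tau_{c'}\tau_c^{-1}$ permutes the finite set $M$. By connectedness this holds for all $c,c'\in F$. The same argument applies to $\tau'$.

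Finally, $\tau'_{u_1}(u_1)=u_1$ and $\tau_{u_0}(u_0)=u_0$, while (4) gives $\tau'_{u_0}(u_1)=\tau_{u_1}(u_0)$. Hence

$$\tau_{u_0}\tau_{u_1}^{-1}\;\tau'_{u_0}(\tau'_{u_1})^{-1}$$

permutes $M$ and sends $u_1\in M$ to $u_0$. Thus $(u_0,u_0)\in N$. q.e.d.

Without types, and up to the order of arguments, (4) is the condition of Hagemann and Mitschke for congruence 3-permutability [12]. Likewise, a path from $x$ to $y$ in $W(w_0)$ is a sequence of Jónsson terms, whose existence characterizes congruence distributivity [18]. The second half of the proof used nothing else, so we have:

**Corollary 9:** In the untyped case, MSGs grow polynomially if and only if $\mathbf A$ generates a variety that is congruence distributive and congruence 3-permutable.

### 2.5 Singly and doubly exponential growth

We use two published results.

- **Dent, Kearnes and Szendrei [10].** Let $\Sigma$ be a set of identities that makes its operations idempotent. An operation $f$ is *weakly independent* of an argument place if $\Sigma$ implies an identity $f(z_1,\dots,z_t)=y$ in variables, with a variable other than $y$ at that place. Add identities saying that each operation does not depend on any such place. If the enlarged set implies $x=y$, then every variety with terms satisfying $\Sigma$ is congruence modular.
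- **Barto [2].** If the polymorphism algebra of a finite structure with finitely many relations generates a congruence modular variety, then it has few subpowers.

The second result applies to $\mathbf A$, with the predicates of $B$ and the $b$ singletons as relations.

**Proof of Theorem 2:** Suppose that $\mathbf A$ has few subpowers. Samples that generate the same subalgebra are covered by the same clauses, so they have the same MSGs. We may therefore assume $n\le k^{O(1)}$, and then $\mathrm{size}(E)\le b^n\le2^{k^{O(1)}}$. Theorem 1 puts us in case 1 or case 2.

Next we show that $\mathbf A$ has few subpowers whenever some $G_q$ merges. Let

$$f(x,c_1,\dots,c_t)=f(y,c_1,\dots,c_t),\qquad f([q],I_1,\dots,I_t)=[q].$$

Substitute the binary operations $c_j$ into $f$, and attach $I_j$ to both argument places of $c_j$. This lets us assume that each $c_j$ is $x$ or $y$.

For each $j$ choose a block in $[q]\setminus I_j$. Without types, $w_0,w_1$ list all pairs of constants. That block therefore gives an identity $f(y,z_1,\dots,z_t)=y$ with all $z_i\in\{x,y\}$ and $z_j=x$. So $f$ is weakly independent of every place except the first. If it were independent of those places, idempotence would give

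$$x=f(x,c_1,\dots,c_t)=f(y,c_1,\dots,c_t)=y.$$

The two cited results now show that $\mathbf A$ has few subpowers.

Hence, if $\mathbf A$ does not have few subpowers, Lemma 7 applies for every $q$. The sample $E_{2q,q}$ has arity $2qb^2$ and size at least $2^{2^q/b^2}$. Conversely, there are only $b^k$ distinct examples of arity $k$, so $g(k)\le b^{b^k}$. This is case 3. The three growth rates exclude each other. q.e.d.

In case 3, an arity logarithmic in the number $n$ of examples already suffices to force $2^{\Omega(n)}$ variables.

### 2.6 Two polynomial algorithms

Singleton arc consistency is a local test for constraint satisfaction problems. It runs in time polynomial in the instance and in $B$. If $\mathbf A$ generates a congruence distributive variety, the test correctly decides every instance over the predicates and constants of $B$ (Barto and Kozik [3], Kozik [20]).

**Theorem 10:**

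(a) For fixed $B$ and types with a merging operation, an MSG with $O(k^d)$ variables can be computed in time polynomial in $n$ and $k$. In the untyped case, so can the reduced MSG.

(b) In the untyped case, the existence of a merging operation can be decided in time polynomial in the size of $B$.

**Proof:** (a) List the $d$-determined terms, and form the part $C$ of $\Pi(E)$ that uses only these terms. It is an MSG by Lemma 5.

Without types, coverage can be tested in polynomial time by Corollary 9 and the result just cited. As long as some variable $X$ can be replaced by another variable of $C$, or by a constant, without losing an example, make that replacement. Each step gives an MSG with fewer variables.

Let $C$ be the final clause, and suppose that an MSG $C'$ has fewer variables. A substitution from $C$ into $C'\cup B$ must identify some variable $X$ with another term $t$. Then $C'\le_B C\{X/t\}$, so $C\{X/t\}$ covers the sample and a further step was possible. Thus $C$ has the fewest variables. Every substitution from $C$ into $C\cup B$ therefore permutes the variables, and deleting the ground body literals leaves the reduced MSG.

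(b) We use the search argument of Chen and Larose [9]. Take one unknown for each value $s(x,y,z)$. Fix unknowns according to (M1) and identify them according to (M2). Add one constraint for each triple of facts with the same predicate. The solutions are exactly the merging operations.

Assign the unknowns one at a time, always choosing a value that passes singleton arc consistency. Accept if this produces a solution, which is checked directly. If a merging operation exists, the test is exact by Corollary 9, so the search succeeds. q.e.d.

### 2.7 The effects of the types

Table 1 requires each type other than $D$ to be a predicate of $B$. If the examples are instead confined to a set that $B$ cannot define, the dichotomy can fail. Our example uses the polynomial method in a way similar to work on line percolation [1].

**Theorem 11:** There are a background $B$ and a set $H\subseteq D$ such that the largest size of a sample in $H^k$ is $2^{\Theta(\sqrt k)}$.

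**Proof:** Let $H$ be the field with five elements and $D=H\cup\{*\}$. There is one predicate $p(z_1,z_2,z_3,v)$. It holds if some $z_j$ is $*$, or if $u,v\in H$ and $z_j=v+ju$ for $j=1,2,3$, for some $u$.

Given a sample, start with its $k$ columns and the five constant tuples in $H^n$. Let $Z$ be their closure under the rule: from $v+u$, $v+2u$, $v+3u$ obtain $v$. Every endomorphism fixes $Z$ pointwise. The map that fixes $Z$ and sends everything else to $(*,\dots,*)$ is an endomorphism. Lemma 3 does not use the types, so the size is $|Z|+1$.

*Lower bound.* Take as columns all vectors with at most two nonzero entries, so that $k=O(n^2)$. Let $v$ be nonzero at three positions $i_1,i_2,i_3$. Put $u(i_j)=-v(i_j)/j$, and $u=0$ elsewhere. Each $v+ju$ has fewer nonzero entries than $v$. By induction, $Z=H^n$.

*Upper bound.* A polynomial of degree at most two that vanishes at three points of a line vanishes on the whole line. So if it vanishes on the initial vectors, it vanishes on $Z$. As functions on $Z$, such polynomials therefore span a space of dimension at most $K=k+5$.

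Fix a monomial order. Call a monomial *standard* if, as a function on $Z$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $Z$, so there are $|Z|$ of them. They are closed under taking divisors and have exponents at most four. At most $K$ of them have degree at most two.

Form a graph on the standard variables, joining two if their product is standard. It has at most $K$ vertices and $K$ edges. The variables of any standard monomial form a clique. By repeatedly removing a vertex of least degree, order the vertices so that each has at most $\sqrt{2K}$ later neighbours. Counting monomials by their first variable gives $|Z|\le1+4K\cdot5^{\sqrt{2K}}$. q.e.d.

## 3 Conclusion

Over a fixed finite background, one ternary operation decides whether reduced MSGs stay polynomial. If it exists, their growth has an integer degree, and their variables can be instantiated from boundedly many head arguments. If it does not, one of Kietz's two examples can be simulated and the growth is exponential. Without types, the criterion can be tested efficiently, and a second gap separates singly from doubly exponential growth.

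Our lower bounds concern clauses that are most specific under relative subsumption. They do not exclude shorter clauses that cover the same tuples over $B$, or learners that use other representations. We have also not determined the exact exponent in case 2 of Theorem 2. If $q$ is least such that $G_q$ merges, Lemma 7 gives $g(k)\ge2^{\Omega(k^{q-1})}$, and it remains open whether this is tight.
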